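# Sharp limits of warm starts for enclosures of finite nondominated sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms that enclose the nondominated set of a multi-objective optimization problem can be warm started with an arbitrary initial enclosure. We determine how many subproblems remain in the worst case if the best initial enclosure with $n$ bounds is provided for free. We consider a fixed number $m\ge4$ of objectives, at most $N$ nondominated points, and algorithms that access the problem by minimizing quasiconvex functions of the objective vector. Let $k=\lfloor m/2\rfloor$. If the nondominated set lies on a fixed number $r\ge k+1$ of affine subspaces of dimension at most $d$, the answer is $\Theta(N^kn^{-\max\{k/d-1,0\}})$ for $2\le n\le cN/\ln N$, with a constant $c>0$. In this range, warm starts thus improve the worst-case order $N^k$ of a start from a single box if and only if $d<k$. We also construct mixed-integer linear problems for which $o(N/\ln\ln N)$ bounds save only a vanishing fraction of the subproblems, and we prove that this threshold is sharp for these problems. Even $cN$ bounds leave $\Omega(N^k/\sqrt{\ln N})$ subproblems for them, whereas $2N$ bounds leave none.

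**Key Words:** multi-objective optimization, enclosure, warm start strategies, local upper bounds, oracle complexity

**Mathematics subject classifications (MSC 2010):** 90C11, 90C29, 90C60

## 1 Introduction

When several conflicting objectives are minimized, the role of the optimal value is taken by the set of nondominated points. We study the effort needed to enclose this set for problems

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in S \tag{MOP}$$

with a nonempty compact feasible set $S$ and a continuous function $f\colon S\to\mathbb R^m$. An enclosure is a union of boxes, described by lower and upper bounds, that contains the nondominated set $\mathcal N$. Its quality is measured by its width [8, 9].

Eichfelder and Warnow [10] generalized the local upper bounds from [12] so that the computation can begin with any enclosure instead of a single box. Such a warm start may exclude areas without nondominated points before any subproblem is solved. For their algorithm AdEnA they report a median saving of roughly 12 percent on one family of test instances. They point to a trade-off between the effort for the initialization and the resulting saving, and they note that general insight into this saving is difficult to obtain. Eichfelder and Hoff [6, 7] have since studied topological properties of initial enclosures and the existence and uniqueness of the associated local bound sets.

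For a start from a single box, the complexity is well studied if $\mathcal N$ has at most $N$ points. Linearly many subproblems suffice for $m\le3$, see [5]. In general $O(N^k)$ subproblems suffice, where $k:=\lfloor m/2\rfloor$, see [12]. All but $O(N)$ of them only confirm that some area is empty. For $m\ge4$ one may therefore hope that a warm start removes most of the work. We are not aware of earlier bounds that relate the size of a warm start to the work that remains.

We provide such bounds for $m\ge4$. We allow the best warm start with $n$ bounds, followed by the best algorithm whose subproblems minimize quasiconvex functions of $f(x)$. Our results are the following.

1. Suppose that $\mathcal N$ lies on a fixed number $r\ge k+1$ of affine subspaces of dimension at most $d$. For $2\le n\le cN/\ln N$, the worst-case number of remaining subproblems is
$$\Theta\big(N^k/n^{k/d-1}\big)\ \text{ if } d<k,\qquad \Theta\big(N^k\big)\ \text{ if } d\ge k.$$
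For six objectives, this gives the orders $N^3/n^2$, $N^3/\sqrt n$ and $N^3$ for $d=1$, $d=2$ and $d\ge3$.

2. There is a family of mixed-integer linear problems that need $\Theta(N^k)$ subproblems from a single box and have the following threshold. The fraction saved by the best warm start tends to $0$ if $n=o(N/\ln\ln N)$ and to $1$ if $n=\omega(N/\ln\ln N)$. For $n\le cN$, at least $cN^k/\sqrt{\ln N}$ subproblems remain.

The lower bounds apply in particular to AdEnA, whatever rule it uses to select boxes.

Several ingredients are known. Our upper bounds use the enumeration method from [12]. Our examples start from $k$ staircases in complementary coordinate planes, the standard configuration with many local upper bounds, cf. [11]. We add points to it that force every small warm start to contain many empty areas. The counting argument for random samples is Occam's razor [2]. The use of a near-linear family of canonical boxes to obtain a double logarithm is familiar from $\varepsilon$-nets, see [1]. The digit exposure in Lemma 5.4 follows an idea of Chen, Pach, Szegedy and Tardos [4].

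Section 2 fixes the notation and the model of computation. Section 3 constructs good warm starts, and Section 4 shows that their order is optimal. Warm starts of almost linear size are treated in Section 5.

## 2 Notations and Definitions

Throughout, $m\ge4$ is fixed and $k=\lfloor m/2\rfloor$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $m$. We write $[p]:=\{1,\dots,p\}$ and $e$ for the all-ones vector. Inequalities, minima and maxima of vectors are componentwise. Closed and open boxes are denoted by $[l,u]$ and $(l,u)$.

The points of $f(S)$ are called attainable. An attainable point $y$ is nondominated if no other attainable point $y'$ satisfies $y'\le y$. By compactness, $f(S)\subseteq\mathcal N+\mathbb R^m_+$. A set is stable if no two distinct elements of it are comparable. The following notions are taken from [8] and [10, Definition 2.3, Assumption 4.3].

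**Definition 2.1** *For finite sets $L,U\subseteq\mathbb R^m$ let $\mathcal A(L,U):=(L+\mathbb R^m_+)\cap(U-\mathbb R^m_+)$. This set is an enclosure if it contains $\mathcal N$. Its width is*
$$\max\Big\{\min_{i\in[m]}(u_i-l_i)\ \Big|\ l\in L,\ u\in U,\ l\le u\Big\}.$$
*A warm start is a pair $(L',U')$ of finite stable sets with $\mathcal N\subseteq\operatorname{int}\mathcal A(L',U')$. Its size is $|L'|+|U'|$.*

A warm start of size $2$ is a single box. Deleting nonmaximal elements of $U'$ does not change $\mathcal A(L',U')$, so we need not verify stability in our constructions.

We fix a tolerance $\varepsilon\in(0,1)$. Other tolerances are covered by scaling the objectives.

**Definition 2.2** *A subproblem is a problem $\min\{\varphi(f(x))\mid x\in S\}$ with a lower semicontinuous quasiconvex function $\varphi\colon\mathbb R^m\to\mathbb R\cup\{+\infty\}$. An answer is the image $f(\bar x)$ of any optimal solution. If the optimal value is $+\infty$, every attainable point is an answer.*

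*An algorithm receives a warm start and accesses the problem only through subproblems. It is correct if, for every problem (MOP), every warm start for it and all possible answers, it returns an enclosure of width at most $\varepsilon$ whenever it terminates.*

Subproblems may thus contain arbitrary closed convex constraints on $f(x)$. The subproblem $\mathrm{SUP}(l,u)$ of AdEnA, where $l<u$, corresponds to
$$\varphi(y)=\max_{i\in[m]}\frac{y_i-l_i}{u_i-l_i}.$$
Its answer $\bar y$ satisfies $\bar y<u$ if and only if some attainable point does.

**Definition 2.3** *For a problem $P$ and $n\ge2$, let $T(P,n)$ be the smallest number such that some correct algorithm, with some warm start of size at most $n$, terminates on $P$ within that many subproblems for all possible answers.*

*Let $\mathcal P(N,d,r)$ be the class of problems whose nondominated set has at most $N$ points and lies in a union of $r$ affine subspaces of dimension at most $d$.*

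Both the warm start and the algorithm may be tailored to $P$. Without a restriction on the size, no work would remain.

**Example 2.4** Let $\mathcal N$ be finite, $L':=\mathcal N-\{\frac\varepsilon2e\}$ and $U':=\mathcal N+\{\frac\varepsilon2e\}$. For all $y,y'\in\mathcal N$ there is an index $i$ with $y'_i\le y_i$. Hence this warm start has width at most $\varepsilon$, and $T(P,2|\mathcal N|)=0$.

Finally, we recall the classic local upper bounds [12]. Let $z<Z$ and let $Y\subseteq(z,Z)$ be finite and stable. The search region is $s(Y):=(z,Z)\setminus(Y+\mathbb R^m_+)$. A search zone is a box $(z,u)$ with $z<u\le Z$. The local upper bound set $U(Y)$ is the unique finite stable set of such points $u$ whose zones have the union $s(Y)$. When a point $y$ is added to $Y$, this set is updated by the procedure UpdateLUB, see [12, Algorithm 3] or [10, Algorithm 1]. That procedure removes only those old bounds $u$ for which $y<u$.

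**Lemma 2.5** *(i) It holds that $|U(Y)|\le C(1+|Y|)^k$.*

*(ii) If $s(Y)$ is a union of $p$ search zones, then $|U(Y)|\le p$.*

*Proof.* Part (i) is known, see [12, Section 5.1] and the underlying results in [3, 11]. For (ii), a zone $(z,u)$ that is covered by finitely many zones is contained in one of them, as one sees from the points $u-\delta e$ with $\delta\downarrow0$. Thus each $u\in U(Y)$ satisfies $u\le v\le u'$ for one of the $p$ zones $(z,v)$ and some $u'\in U(Y)$. Stability gives $u=v$. □

## 3 Warm starts for low-dimensional nondominated sets

For our upper bounds we apply the enumeration method from [12, Section 2.5] separately below each initial upper bound. As in [9], a second subproblem turns an attainable point into a nondominated one.

---

**Algorithm 1** Enumeration from a warm start

**Input:** Warm start $(L',U')$
**Output:** Bound sets $L,U$

1. Set $z:=\min L'$ and $F:=\emptyset$.
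2. For each $u'\in U'$ with $z<u'$, set $U:=\{u'\}$ with $u'$ unmarked. While $U$ contains an unmarked bound $u$:
   - Solve $\mathrm{SUP}(z,u)$ with answer $\bar y$.
   - If $\bar y\not<u$, mark $u$.
   - Otherwise, minimize $e^\top f(x)$ subject to $x\in S$ and $f(x)\le\bar y$. Add the answer $y$ to $F$ and set $U:=\text{UpdateLUB}(U,y)$.
3. Return $L:=F$ and $U:=F$.

---

We call the part of step 2 that belongs to one bound $u'$ a pass, and we write $\mathcal N(u'):=\{y\in\mathcal N\mid y<u'\}$.

**Lemma 3.1** *Algorithm 1 is correct. If $\mathcal N$ is finite, the pass for $u'$ solves at most*
$$2|\mathcal N(u')|+|U(\mathcal N(u'))|\le C(1+|\mathcal N(u')|)^k$$
*subproblems, where the local upper bounds refer to the box $[z,u']$.*

*Proof.* All attainable points are strictly larger than $z$. Each update point $y$ is nondominated and lies in the current search region. It is therefore a point of $\mathcal N(u')$ that has not yet been found in this pass, and finding it costs two subproblems.

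The zone of a marked bound contains no attainable point, so marked bounds are never removed. At the end of the pass all bounds are marked. Then the search region contains no attainable point, and hence all of $\mathcal N(u')$ has been found. Together with Lemma 2.5, this proves the count.

Every nondominated point belongs to some set $\mathcal N(u')$. Thus the output is $L=U=\mathcal N$, which is an enclosure of width $0$. □

We now look for few bounds $u'$ such that all sets $\mathcal N(u')$ are small.

**Theorem 3.2** *Let $P\in\mathcal P(N,d,r)$ and $2\le n\le N$. Then $T(P,n)\le CN^k$. If $d\in[k]$, then also*
$$T(P,n)\le C\,r^{k/d}\,N^k\,n^{1-k/d}.$$

*Proof.* The first bound follows from Lemma 3.1 for a single box.

For the second, let $q\in[N]$. For each $i\in[m]$, sort the values $y_i$, $y\in\mathcal N$, with multiplicities. Select as thresholds the values whose positions are multiples of $\lceil N/q\rceil$. There are at most $q$ thresholds. They divide $\mathbb R$ into singletons and open intervals, and each open interval contains $y_i$ for at most $N/q$ points $y\in\mathcal N$.

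The products $E=E_1\times\dots\times E_m$ of these pieces are the faces of an arrangement of at most $mq$ hyperplanes. An arrangement of $p$ hyperplanes in dimension $d$ has $O(p^d)$ faces [13, Section 6.1]. Hence at most $C_0rq^d$ products meet $\mathcal N$, where $C_0\ge1$ depends only on $m$.

Let $\sigma>0$ be smaller than all positive differences $y_i-y_i'$ with $y,y'\in\mathcal N$. For each product $E$ that meets $\mathcal N$, put
$$u^E:=\max(\mathcal N\cap E)+\sigma e.$$
These points and one sufficiently small lower bound form a warm start.

Let $y\in\mathcal N(u^E)$. Then $y\le\max(\mathcal N\cap E)$, so each $y_i$ lies in $E_i$ or below it. At most $mN/q$ such points $y$ satisfy $y_i\in E_i$ for some open interval $E_i$. Any other such point satisfies $y\le y'$ for all $y'\in\mathcal N\cap E$, and stability forces $y=y'$. Consequently,
$$|\mathcal N(u^E)|\le1+mN/q.$$

If $n\ge2C_0r$, choose $q:=\lfloor(n/(2C_0r))^{1/d}\rfloor$. The warm start has size at most $1+n/2\le n$. By Lemma 3.1, at most $Cn(N/q)^k\le Cr^{k/d}N^kn^{1-k/d}$ subproblems are solved. If $n<2C_0r$, then $r^{k/d}n^{1-k/d}\ge(2C_0)^{1-k}$, and the first bound suffices. □

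## 4 Empty areas that cannot be removed

In this section we show that the order in $N$ and $n$ in Theorem 3.2 is optimal for $r\ge k+1$ and $n\le cN/\ln N$. We first reduce this question to a covering problem in a $k$-dimensional grid.

Let $R\in\mathbb N$, $G:=[R]^k$ and $K:=6R+6$. For $j\in[k]$ and $i\in\{0,\dots,R\}$, let $a^{j,i}\in\mathbb Z^m$ have the components
$$a^{j,i}_{2j-1}:=6i+1,\qquad a^{j,i}_{2j}:=-6i-5,$$
and let all its other components equal $-K$. Further, define the linear map $b\colon\mathbb R^k\to\mathbb R^m$ by
$$b(g):=(6g_1,-6g_1,\dots,6g_k,-6g_k)^\top,$$
with an additional last component $0$ if $m$ is odd. For $X\subseteq G$ put
$$Y(X):=\{a^{j,i}\mid j\in[k],\ 0\le i\le R\}\cup b(X).$$
We denote by $P(R,X)$ the mixed-integer linear problem
$$\min_{x,v}\ \sum_{y\in Y(X)}x_y\,y+v\quad\text{s.t.}\quad\sum_{y\in Y(X)}x_y=1,\quad x\in\{0,1\}^{Y(X)},\quad v\in[0,2K]^m.$$
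Its attainable set is $f(S)=Y(X)+[0,2K]^m$.

For all $g,g'\in\mathbb Z^k$ and all $j,i$ we have
$$a^{j,i}\not\le b(g),\qquad\qquad b(g)\le b(g')\iff g=g'.\tag{4.1}$$
Indeed, $a^{j,i}\le b(g)$ would require both $i<g_j$ and $g_j\le i$. Distinct points $a^{j,i}$ with the same $j$ are incomparable. Since $k\ge2$, every other point of $Y(G)$ is larger than $a^{j,i}$ in some component outside $\{2j-1,2j\}$. Hence $Y(G)$ is stable. The nondominated set of $P(R,X)$ is therefore $Y(X)$, and it has $k(R+1)+|X|$ points.

The empty areas that we consider are the open unit cubes
$$Q_g:=(b(g)-e,\,b(g)),\qquad g\in G.$$
The next lemma implies that one subproblem can rule out at most one of them.

**Lemma 4.1** *No cube $Q_g$ meets $f(S)+\mathbb R^m_+$. A convex set that is disjoint from $f(S)$ meets at most one of the cubes.*

*Proof.* The first claim follows from the stability of $Y(G)$. For the second, let $q\in Q_g$ and $q'\in Q_{g'}$ with $g\ne g'$. We may assume that $g_j<g'_j$ for some $j$. Put $\theta:=1/(2(g'_j-g_j))$ and $p:=(1-\theta)q+\theta q'$. Then
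$$p_{2j-1}>6g_j+2,\qquad p_{2j}>-6g_j-4,\qquad -Ke\le p\le Ke.$$
Thus the segment from $q$ to $q'$ contains the point $p\in\{a^{j,g_j}\}+[0,2K]^m\subseteq f(S)$. □

A *grid box* is a subset of $G$ that is a product of integer intervals. For a family $\mathcal D$ of grid boxes and a set $I\subseteq[R]$, let
$$H(\mathcal D,I):=\Big\{g\in\bigcup_{D\in\mathcal D}D\ \Big|\ g_1\notin I\Big\}.$$
We denote by $\eta(X,n)$ the minimum of $|H(\mathcal D,I)|$ over all families $\mathcal D$ of at most $n$ grid boxes that cover $X$ and all sets $I$ with $|I|\le n$.

**Lemma 4.2** *With any warm start of size at most $n$, every terminating run of a correct algorithm on $P(R,X)$ solves at least $\eta(X,n)$ subproblems.*

*Proof.* Let $(L',U')$ be the warm start. For $u\in U'$, the set $\{g\in G\mid b(g)\le u\}$ is a possibly empty grid box. The family $\mathcal D$ of these boxes covers $X$.

For $l\in L'$, the set $\{i\mid l\le a^{1,i}\}$ is an integer interval, and these intervals cover $\{0,\dots,R\}$. Let $I$ consist of those $i\in[R]$ for which no interval contains both $i-1$ and $i$. Each $i\in I$ is the smallest element of one of the intervals, so $|I|\le n$.

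Let $g\in H:=H(\mathcal D,I)$. Some $u\in U'$ satisfies $b(g)\le u$. Since $g_1\notin I$, some $l\in L'$ satisfies
$$l\le\min\{a^{1,g_1-1},a^{1,g_1}\}=(6g_1-5,-6g_1-5,-K,\dots,-K)^\top\le b(g)-e.$$
Hence $Q_g\subseteq\operatorname{int}\mathcal A(L',U')$ for all $g\in H$.

Suppose that a run returns $(L,U)$ after fewer than $|H|$ subproblems. For a subproblem with function $\varphi$ and answer $\bar y$, the set $\{y\mid\varphi(y)<\varphi(\bar y)\}$ is convex and disjoint from $f(S)$. By Lemma 4.1, there is some $g\in H$ such that $Q_g$ meets none of these sets.

For $q\in Q_g$, consider the problem with feasible set $f(S)\cup\{q\}$ and the identity as objective function. Its nondominated set contains $q$, by Lemma 4.1, and is contained in $Y(X)\cup\{q\}$. Thus $(L',U')$ is a warm start for it. All answers of the run remain valid, because $\varphi(q)\ge\varphi(\bar y)$ for each subproblem. Correctness therefore implies $q\in\mathcal A(L,U)$.

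This holds for all $q\in Q_g$, and $\mathcal A(L,U)$ is closed. So it contains $b(g)-e$ and $b(g)$, and there are $l\in L$ and $u\in U$ with $l\le b(g)-e$ and $b(g)\le u$. The width is at least $1>\varepsilon$, a contradiction. □

It remains to find a set $X$ in a $d$-dimensional subspace for which $\eta(X,n)$ is large. Let $d\in[k]$, and let $A\in\mathbb Z^{k\times d}$ have the entries $A_{ji}:=j^{i-1}$. Any $d$ rows of $A$ form an invertible Vandermonde matrix. For $\rho\in\mathbb N$ put
$$R:=k^k\rho,\qquad\Lambda:=\{Ax\mid x\in[\rho]^d\}\subseteq G.$$
A box that contains many points of $\Lambda$ must be long in at least $k-d+1$ directions. This leads to the following estimate.

**Lemma 4.3** *Let $1\le n\le\rho/16$. Let $\mathcal D$ consist of at most $n$ grid boxes that cover at least half of $\Lambda$, and let $|I|\le n$. Then $|H(\mathcal D,I)|\ge c\,\rho^kn^{1-k/d}$.*

*Proof.* Write $H:=H(\mathcal D,I)$. The function $(Ax)_1=x_1+\dots+x_d$ takes each value at most $\rho^{d-1}$ times on $[\rho]^d$. Hence at least $\rho^d/2-n\rho^{d-1}\ge\rho^d/4$ vectors $x\in[\rho]^d$ satisfy $Ax\in H$. Assign each of them to one box of $\mathcal D$ that contains $Ax$.

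Put $\delta:=\rho(8n)^{-1/d}\ge2$. Call a box large if at least $\delta^d=\rho^d/(8n)$ vectors are assigned to it. At least $\rho^d/8$ vectors are assigned to large boxes.

Among the vectors assigned to a large box there are $x,x'$ with $\|x-x'\|_\infty\ge\delta-1\ge\delta/2$. Choose $\beta>0$, depending only on $m$, such that $\|A'v\|_\infty\ge\beta\|v\|_\infty$ for all $v\in\mathbb R^d$ and all $d\times d$ submatrices $A'$ of $A$. Then at most $d-1$ components of $A(x-x')$ have an absolute value below $\beta\delta/2$. We can therefore select for this box a set $J\subseteq\{2,\dots,k\}$ of $k-d$ directions in which its edge length is at least $\beta\delta/2$.

Some set $J$ is selected for the boxes of at least $2^{-k}\rho^d/8$ vectors $x$. For each of these vectors, take all points of its box that agree with $Ax$ outside $J$. There are at least $(\beta\delta/2)^{k-d}$ such points, and they lie in $H$ because $1\notin J$. Different vectors give disjoint sets, since the $d$ components of $Ax$ outside $J$ determine $x$. Thus
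$$|H|\ge2^{-k}\,\frac{\rho^d}{8}\Big(\frac{\beta\delta}{2}\Big)^{k-d}\ge c\,\rho^kn^{1-k/d}.\qquad\square$$

For $d\ge2$, the set $\Lambda$ has too many points to serve as $X$. We replace it by a random sample.

**Theorem 4.4** *Let $d\in[k]$. For every sufficiently large $N$ there is a mixed-integer linear problem $P\in\mathcal P(N,d,k+1)$ such that*
$$T(P,n)\ge c\,N^kn^{1-k/d}\qquad\text{for all }\ 2\le n\le cN/\ln N.$$

*Proof.* Let $\rho:=\lfloor N/(2k^{k+1})\rfloor$ and $n_0:=\lfloor\rho/(4k\log_2R)\rfloor\le\rho/16$. Draw $\rho$ points independently and uniformly from $\Lambda$, and let $X$ be the resulting set.

There are at most $R^{2k}$ grid boxes, including the empty one. A fixed family that covers less than half of $\Lambda$ covers $X$ with probability at most $2^{-\rho}$. The probability that some such family of at most $n_0$ boxes covers $X$ is thus at most
$$R^{2kn_0}\,2^{-\rho}\le2^{-\rho/2}<1.$$
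Fix a set $X$ for which this does not happen, and let $P:=P(R,X)$. Lemmas 4.2 and 4.3 give the asserted bound for all $2\le n\le n_0$, and $n_0\ge cN/\ln N$.

The set $Y(X)$ has at most $k(R+1)+\rho\le N$ points. It lies on $k$ lines and on the $d$-dimensional subspace $b(A\mathbb R^d)$. □

For $d>k$ we can use the problem obtained for $d=k$. Together with Theorem 3.2, this yields our first main result.

**Corollary 4.5** *Fix $m\ge4$, $d\in[m]$ and $r\ge k+1$. For all sufficiently large $N$ and all $2\le n\le cN/\ln N$,*
$$\max_{P\in\mathcal P(N,d,r)}T(P,n)=\Theta\Big(N^k\,n^{-\max\{k/d-1,\,0\}}\Big),$$
*where the implied constants depend only on $m$ and $r$.*

## 5 Warm starts of almost linear size

For $d\ge k$, Corollary 4.5 and Example 2.4 leave open what happens between $n=cN/\ln N$ and $n=2N$. We now extend the analysis up to $n=cN$ for one family of problems. We begin with a converse of Lemma 4.2, which turns covers of $X$ into warm starts.

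**Lemma 5.1** *For $P=P(R,X)$ it holds that $T(P,2)\le(R+2)^k+C(R+|X|)$. If nonempty grid boxes $D_1,\dots,D_p$ cover $X$, then*
$$T(P,p+k+1)\le C\Big(R+\sum_{i=1}^p|D_i|\Big).$$

*Proof.* We use Algorithm 1 with $L'=\{z\}$, where $z:=-(K+1)e$. For a nonempty set
$$D=\prod_{j\in[k]}\{\alpha_j,\dots,\beta_j\}\subseteq\{0,\dots,R+1\}^k$$
let $u(D):=\max b(D)+e$. Then $\mathcal N(u(D))$ consists of $b(X\cap D)$ and of the points $a^{j,i}$ with $\alpha_j\le i<\beta_j$.

Consider first the search region of these points $a^{j,i}$ in the box $[z,u(D)]$. We claim that it is the union of the zones
$$(z,\,b(g)+e),\quad g\in D,\qquad\text{and}\qquad\{y\in(z,u(D))\mid y_i<-K\},\quad i\in[m].$$
These zones lie in the search region by (4.1), integrality and $a^{j,i}\ge-Ke$. Conversely, let $y\ge-Ke$ belong to the search region. For each $j$, let $g_j$ be the smallest element of $\{\alpha_j,\dots,\beta_j\}$ with $y_{2j-1}<6g_j+1$. Then $y_{2j}<-6g_j+1$. For $g_j=\alpha_j$ this follows from $y<u(D)$, and otherwise from $a^{j,g_j-1}\not\le y$. If $m$ is odd, then also $y_m<1$. Hence $y<b(g)+e$, which proves the claim.

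By (4.1), adding a point $b(g)$ with $g\in X\cap D$ affects only the zone $(z,b(g)+e)$, and what remains of that zone is a union of $m$ zones. By Lemmas 2.5 (ii) and 3.1, the pass for $u(D)$ therefore solves at most
$$|D|+m+(m+2)|X\cap D|+2\sum_{j\in[k]}(\beta_j-\alpha_j)\tag{5.1}$$
subproblems. This number is at most $C|D|$.

The first assertion follows from (5.1) with $D=\{0,\dots,R+1\}^k$. For the second, let $U'$ consist of $u(D_1),\dots,u(D_p)$ and $u(D^1),\dots,u(D^k)$. Here $D^j$ has the factor $\{0,\dots,R+1\}$ in direction $j$ and the factor $\{0\}$ in all other directions. Then $|D^j|=R+2$, and $a^{j,i}<u(D^j)$ for all $i$. □

From now on, let $h$ be a sufficiently large multiple of $k$ and let $R:=2^h$. We identify $g\in G$ with the cell $\prod_j[(g_j-1)/R,\,g_j/R)$ of the unit cube. A set $H\subseteq G$ then has the volume $|H|/R^k$.

Divide $[0,1)^k$ into $R$ half-open cubes of edge length $2^{-h/k}$, and choose one *sample point* uniformly and independently in each of them. Let $X$ be the set of the $R$ cells that contain a sample point. For a measurable set $V\subseteq[0,1)^k$, the inequality of arithmetic and geometric means gives
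$$\Pr\big[\,p\text{ prescribed sample points all lie in }V\,\big]\le\Big(\frac{R\operatorname{vol}(V)}{p}\Big)^p.\tag{5.2}$$

The factor $\ln N$ in Theorem 4.4 came from counting all grid boxes. The next lemma allows us to count a much smaller family instead.

**Lemma 5.2** *There is a family $\mathcal F$ of at most $Rh^{4k}$ boxes in $[0,1)^k$ with the following property. Every union $V$ of at most $n\le R$ grid boxes is contained in a union $V^+$ of at most $n$ members of $\mathcal F$ with $\operatorname{vol}(V^+)\le\operatorname{vol}(V)+C/h$.*

*Proof.* All boxes in this proof are half-open and nonempty. First, enlarge each box of volume less than $1/(hR)$ within the unit cube until it has this volume. This adds a total volume of at most $1/h$.

Next, consider one of the boxes, with edge lengths $w_j\in[1/R,1]$. Let $\delta_j$ be the power of two with $w_j/(2h)<\delta_j\le w_j/h$. Round the endpoints in direction $j$ outwards to multiples of $\delta_j$. Let $\mathcal F$ consist of all boxes that can arise in this way.

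There are at most $h+1$ values for each $\delta_j$. For given values, there are at most $\prod_j\delta_j^{-1}\le hR(2h)^k$ lower corners and at most $2h+1$ lengths per edge. Since $k\ge2$, we obtain $|\mathcal F|\le CRh^{3k+1}\le Rh^{4k}$.

Each rounded box lies in the box obtained by dilating the unrounded one about its center by the factor $\lambda:=1+2/h$. Dilating finitely many intervals in this way multiplies the length of their union by at most $\lambda$. Indeed, each dilated interval lies in the dilation of its connected component of the union. By Fubini's theorem, applied to one direction at a time, the rounding multiplies the volume of the union by at most $\lambda^k\le1+C/h$. □

**Lemma 5.3** *Let $E_n:=n\big(1+\ln(Rh^{4k}/n)\big)$. With probability tending to $1$ as $h\to\infty$, it holds for all $1\le n\le R/64$ that*
$$\frac{\eta(X,n)}{R^k}\ge\max\Big\{\exp\Big(-\frac{2E_n}{R}\Big)-\frac nR,\ \ \frac1{32}\exp\Big(-\frac{4E_n}{R}\Big)\Big\}-\frac Ch.$$

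*Proof.* By the standard bound for sums of binomial coefficients, there are at most $\exp(E_n)$ unions $V^+$ of at most $n$ members of $\mathcal F$. For $I\subseteq[R]$, let $V_I$ be the union of the cells with $g_1\in I$. We estimate the probabilities of three events by (5.2). In doing so, we use that there are $2^R$ sets $I$ and at most $2^R$ choices of $R/2$ sample points.

(a) Some $V^+$ of volume at most $\exp(-2E_n/R)$ contains all sample points. This has probability at most $\exp(E_n)\exp(-2E_n)=\exp(-E_n)$.

(b) Some $V_I$ with $|I|\le R/64$ contains at least $R/2$ sample points. This has probability at most $4^R32^{-R/2}=2^{-R/2}$.

(c) Some $V^+\setminus V_I$ of volume at most $\exp(-4E_n/R)/32$ contains at least $R/2$ sample points. This has probability at most
$$\exp(E_n)\,4^R\,16^{-R/2}\exp(-2E_n)=\exp(-E_n).$$

We have $\exp(-E_n)\le h^{-4kn}$. Summing over $n$ shows that, with probability tending to $1$, none of these events occurs for any $n\le R/64$.

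In that case, let $\mathcal D$ and $I$ attain $\eta(X,n)$. Apply Lemma 5.2 to the union $V$ of $\mathcal D$. Then $V^+$ contains all sample points, and
$$\eta(X,n)/R^k=\operatorname{vol}(V\setminus V_I)\ge\operatorname{vol}(V^+\setminus V_I)-C/h.$$
The first bound follows because (a) does not occur and $\operatorname{vol}(V_I)\le n/R$. The second follows because neither (b) nor (c) occurs. □

The double logarithm $\ln h$ in $E_n$ reflects an actual saving. There are about $h$ aspect ratios to choose from, and for some of them the sample contains unusually dense boxes. Put $\tau:=\frac14\log_2h$.

**Lemma 5.4** *With probability tending to $1$ as $h\to\infty$, the following holds for every integer $\ell_0$ with $1\le\ell_0\le\tau/2$. The set $X$ can be covered by at most $9\ell_0R/\tau$ grid boxes whose cardinalities sum to at most $24\cdot2^{-\ell_0}R^k+R$.*

*Proof.* We first show that the following statement holds with probability tending to $1$.

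$(*)$ For all positive integers $\ell,t$ with $\ell t\le\tau$ and every set $J$ of at least $R/\tau$ sample points, some grid box of volume at most $6t2^{-\ell}/|J|$ contains at least $t$ points of $J$.

Fix $\ell$, $t$ and the cubes to which the points of $J$ belong. Condition on the first coordinates of all sample points. The binary digits of their second coordinates after position $h/k\le h/2$ are independent and uniform. We expose them in rounds, starting from the positions
$$i=\lceil h/2\rceil+p\ell,\qquad p=0,\dots,\lfloor h/(4\ell)\rfloor-1.$$
These satisfy $i\le3h/4$ and $i+\ell\le h$.

The first $i$ digits distribute $J$ over $2^i$ slabs. In each slab, sort the points by their first coordinate and form as many disjoint groups of $t$ consecutive points as possible. At most $t2^i\le\tau R^{3/4}\le|J|/2$ points are left over, so there are at least $|J|/(2t)$ groups. Their extents in the first coordinate sum to at most $2^i$. Hence at least $|J|/(4t)$ groups have an extent of at most $4t2^i/|J|$.

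Call such a group successful if its points agree in the next $\ell$ digits. Given the digits exposed so far, the groups are successful independently, each with probability $2^{-\ell(t-1)}\ge h^{-1/4}$. A successful group lies in a grid box of volume at most
$$\Big(\frac{4t2^i}{|J|}+\frac2R\Big)2^{-i-\ell}\le\frac{6t2^{-\ell}}{|J|}.$$
The probability that no round has a successful group is at most
$$\exp\Big(-h^{-1/4}\cdot\frac{|J|}{4t}\cdot\frac{h}{8\ell}\Big)\le\exp\Big(-\frac{Rh^{3/4}}{32\tau^2}\Big)\le\exp(-R).$$
There are at most $\tau^22^R$ choices of $\ell$, $t$ and $J$. This proves the claim on $(*)$.

Now assume $(*)$ and cover the sample points greedily. As long as the set $J$ of uncovered points has at least $R/\tau$ elements, define the integer $j\ge0$ by $2^{-j-1}R<|J|\le2^{-j}R$. Then $j\le\log_2\tau\le\tau/2$. Add the box given by $(*)$ for
$$\ell:=\ell_0+j,\qquad t:=\lfloor\tau/\ell\rfloor\ge\tau/(2\ell).$$
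At most $2^{-j}R/t$ boxes are added for a given $j$, and each has volume at most $12t2^{-\ell_0}/R$. Thus the volumes sum to at most $24\cdot2^{-\ell_0}$, and the number of boxes is at most
$$\sum_{j\ge0}\frac{2(\ell_0+j)2^{-j}R}{\tau}=\frac{4(\ell_0+1)R}{\tau}\le\frac{8\ell_0R}{\tau}.$$
Fewer than $R/\tau$ points remain, and we cover them by their cells. □

We can now prove our second main result.

**Theorem 5.5** *Fix $m\ge4$. For every sufficiently large multiple $h$ of $k$ and $R=2^h$, there is a mixed-integer linear problem $P_h$ with $N=(k+1)R+k$ nondominated points such that the following holds.*

*(i) If $2\le n=o(N/\ln\ln N)$ as $h\to\infty$, then $T(P_h,n)=(1+o(1))R^k$.*

*(ii) For all $2\le n\le R/(32k)$,*
$$c\,R^k\,h^{-16kn/R}\ \le\ T(P_h,n)\ \le\ C\,R^k\,h^{-n/(40R)}.$$

*Proof.* Fix a sample for which the conclusions of Lemmas 5.3 and 5.4 both hold, and let $P_h:=P(R,X)$. With $\nu:=n/R$ we have
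$$E_n/R=\nu\big(1+\ln(1/\nu)\big)+4k\nu\ln h.$$

In case (i) this expression tends to $0$. Lemma 4.2 and the first bound of Lemma 5.3 give $T(P_h,n)\ge(1-o(1))R^k$. Since $k\ge2$, Lemma 5.1 gives $T(P_h,n)\le T(P_h,2)\le(1+o(1))R^k$.

In case (ii) we have $n\le R/64$ and $\nu(1+\ln(1/\nu))\le1$. Hence
$$\exp(-4E_n/R)\ge\exp(-4)\,h^{-16k\nu}\ge\exp(-4)\,h^{-1/2}.$$
For large $h$, the term $C/h$ in Lemma 5.3 can thus be absorbed, and Lemma 4.2 gives the lower bound.

For the upper bound, put $\ell_0:=\lfloor\nu\tau/10\rfloor$, so that $2^{-\ell_0}\le2h^{-\nu/40}$. If $\ell_0=0$, a single box suffices. Otherwise $n\ge10R/\tau$, and therefore $9\ell_0R/\tau+k+1\le n$ for large $h$. Lemmas 5.1 and 5.4 yield
$$T(P_h,n)\le C\big(R+2^{-\ell_0}R^k\big)\le CR^kh^{-\nu/40}.\qquad\square$$

Since $T(P_h,n)$ is nonincreasing in $n$ and $h=\Theta(\ln N)$, we obtain the threshold stated in the introduction.

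**Corollary 5.6** *As $h\to\infty$, the ratio $T(P_h,n)/T(P_h,2)$ tends to $1$ if $2\le n=o(N/\ln\ln N)$ and to $0$ if $n=\omega(N/\ln\ln N)$. Moreover, $T(P_h,n)\ge cN^k/\sqrt{\ln N}$ for all $2\le n\le cN$, whereas $T(P_h,2N)=0$.*

## 6 Conclusions

We have quantified the worst-case benefit of the warm starts from [10] for finite nondominated sets and at least four objectives. If the nondominated set lies on a fixed number of affine subspaces of dimension $d<k$, then $n$ bounds lower the worst-case order by the factor $n^{k/d-1}$. This is optimal for at least $k+1$ subspaces and $n\le cN/\ln N$. For general finite nondominated sets, a number of bounds proportional to $N$ is necessary and sufficient to lower the exponent $k$.

Our upper bounds use Algorithm 1 and warm starts that are constructed from the nondominated set. They describe what the best initialization achieves, and they do not provide a cheap way to find it. Our lower bounds hold however the warm start is obtained. They do not cover methods that inspect the constraints in the decision space or that use disjunctive subproblems as in [14].

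The threshold $N/\ln\ln N$ is sharp for the problems $P_h$. We leave open whether $O(N/\ln\ln N)$ bounds save a constant fraction of the work for every family of problems that needs $\Theta(N^k)$ subproblems from a single box.
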